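# PITMAN–YOR PROCESSES WITH COMMON MEAN DISTRIBUTIONS AND NEW POISSON–DIRICHLET FRAGMENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The same law can be the mean distribution of Pitman–Yor processes with different parameters. We ask when every mean distribution obtained with parameters $(\sigma,\theta)$, from a compactly supported base measure in any dimension, can also be obtained with parameters $(\sigma',\theta')$. This happens exactly when the Poisson–Dirichlet law $\mathrm{PD}(\sigma,\theta)$ arises from $\mathrm{PD}(\sigma',\theta')$ by splitting all weights independently with a common law. Pitman's fragmentation theorem covers the case $\theta'=\theta$. We find a second family of such identities, governed by $\kappa=\theta(1-\sigma)/\sigma$ and its analogue $\kappa'$. The splitting law exists whenever $0<\theta'<\theta$, $\kappa'\ge\kappa$ and $\kappa+\theta'\le1$. For $\theta'\ne\theta$, the same conditions with $1$ replaced by $2$ are necessary. This settles the problem if $\theta\le\sigma$, if $\theta'\le\sigma'$, or if $\theta\ge2\sigma/(1-\sigma)$. The range $1<\kappa+\theta'\le 2$, $\kappa'>\kappa$ is left open. The splitting law has an explicit partition probability function, and it determines the new base measure. The main tool is a sign theorem for fractional integrals of powers of formal series. An application to mixture models is given.

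*MSC2020 subject classifications:* 60G57, 60G09, 60C05, 62F15.

*Keywords and phrases:* Bayesian nonparametrics, exchangeable partition, fragmentation, inverse problem, Pitman–Yor process, Poisson–Dirichlet distribution, random mean.

## 1. Introduction

The object of this paper is the Pitman–Yor process

$$\tilde P_{\sigma,\theta}=\sum_{i\ge1}\omega_i\,\delta_{Z_i}.\tag{1}$$

The ranked weights follow the Poisson–Dirichlet law $\mathrm{PD}(\sigma,\theta)$ of Pitman and Yor (1997), with discount $0\le\sigma<1$ and concentration $\theta>-\sigma$. All parameter pairs below lie in this range. The atoms $Z_i$ are independent of the weights and are i.i.d. from a base measure $P_0$. The choice $\sigma=0$ gives the Dirichlet process. For $P_0$ on $\mathbb R^d$ we study the mean

$$M(\tilde P_{\sigma,\theta})=\int x\,\tilde P_{\sigma,\theta}(\mathrm dx)=\sum_{i\ge1}\omega_iZ_i.\tag{2}$$

The law of (2) for a given $P_0$ has been studied by Cifarelli and Regazzini (1990), Tsilevich (1999) and James, Lijoi and Prünster (2008), among many others. Pitman (2018) gives a survey. Gaffi, Lijoi and Prünster (2025) reversed the question and reconstructed $P_0$ from a prescribed mean distribution on an interval. They also found that a law may be attainable for some parameter values and not for others. Since then, Dolera and Favaro (2026) have treated the inverse problem for the joint law of mean and variance. Mergny (2026) has shown that the Dirichlet mean distributions on the line with a given concentration are closed under convolution.

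Here we ask how the set of attainable laws depends on the parameters. Let $\mathbb M^d_{\sigma,\theta}$ be the set of laws of (2) as $P_0$ ranges over the compactly supported probability measures on $\mathbb R^d$, and write

$$(\sigma,\theta)\rightsquigarrow(\sigma',\theta')\qquad\text{if}\qquad\mathbb M^d_{\sigma,\theta}\subset\mathbb M^d_{\sigma',\theta'}\quad\text{for every }d\ge1.\tag{3}$$

When (3) holds, any prior for a vector of means that can be enforced at $(\sigma,\theta)$ can also be enforced at $(\sigma',\theta')$.

Relation (3) turns out to be equivalent to a basic property of the weights: $\mathrm{PD}(\sigma,\theta)$ is obtained from $\mathrm{PD}(\sigma',\theta')$ by splitting every weight, independently and according to one law. The classical instance is the fragmentation theorem of Pitman (1999), in which $\theta'=\theta$, $\sigma'<\sigma$ and the splitting law is $\mathrm{PD}(\sigma,-\sigma')$. Its case $\sigma'=0$ gives the identity between Pitman–Yor and Dirichlet means of James, Lijoi and Prünster (2008), on which the Pitman–Yor results of Gaffi, Lijoi and Prünster (2025) rest. Ho, James and Lau (2022) apply the same splitting law to Gibbs partitions.

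The fragmentations of Dong, Goldschmidt and Martin (2006) and James, Lee and Ross (2024) do change $\theta$. However, they treat a weight differently according to its size, so they do not yield (3). The closest precedent that we know for (3) with $\theta'\neq\theta$ is the nesting of stable regenerative sets by intersection (Bertoin and Pitman, 2000). It corresponds to the diagonal $\theta=\sigma$, $\theta'=\sigma'$, and we do not claim that case as new.

For $\theta,\theta'>0$, put

$$\kappa=\frac{\theta(1-\sigma)}{\sigma},\qquad\kappa'=\frac{\theta'(1-\sigma')}{\sigma'},\tag{4}$$

with value $\infty$ when the discount is zero. Our main result is that (3) holds whenever

$$0<\theta'<\theta,\qquad\kappa'\ge\kappa,\qquad\kappa+\theta'\le1.$$

Thus the Poisson–Dirichlet family fragments along arcs of the curves $\kappa=\text{const}<1$, as well as along Pitman's lines $\theta=\text{const}$. The new splitting laws are not Poisson–Dirichlet.

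We also prove that, if $\theta'\ne\theta$, then (3) forces $0<\theta'<\theta$, $\kappa'\ge\kappa$ and $\kappa+\theta'\le2$. Together these results decide (3) as soon as either of the two processes has concentration not exceeding its discount. They also show that the concentration cannot be changed at all if $\theta\le0$ or $\theta\ge2\sigma/(1-\sigma)$. We do not decide the remaining cases, namely $0<\theta'<\theta$ with $\kappa'>\kappa$ and $1<\kappa+\theta'\le2$.

The splitting law has a single candidate, given by an alternating sum, and the difficulty is to prove that this sum is nonnegative. We reduce this to a sign theorem for a fractional integral of a power of a formal series. That theorem is proved by comparing the series with an affine function along a differential equation.

The paper is organized as follows. Section 2 collects what is needed on partitions, fragmentations and means. Section 3 contains the main results and their proofs. Section 4 applies them to mixture models.

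## 2. Fragmentations of random weights and random means

This section fixes notation and recalls standard facts, for which we refer to Pitman (2006, Chapters 2, 3 and 5) and Pitman (2018, Section 4).

### 2.1. Partition probability functions

A *mass partition* is a random sequence $\omega=(\omega_i)_{i\ge1}$ of nonnegative numbers with sum one. Its exchangeable partition probability function (EPPF) is

$$p(n_1,\dots,n_k)=\mathbb E\sum_{i_1,\dots,i_k\text{ distinct}}\omega_{i_1}^{n_1}\cdots\omega_{i_k}^{n_k},$$

and it determines the law of the ranked sequence. Let $\mathcal P_n$ be the set of partitions of $\{1,\dots,n\}$. If $\xi$ is a partition of a finite set, with $|\xi|=k$ blocks of sizes $n_1,\dots,n_k$, we write $p(\xi)=p(n_1,\dots,n_k)$.

Every EPPF satisfies the *addition rule*: $p(1)=1$, and for $\xi\in\mathcal P_n$ the value $p(\xi)$ is the sum of $p$ over the elements of $\mathcal P_{n+1}$ that restrict to $\xi$. Conversely, a nonnegative symmetric function satisfying this rule defines an exchangeable random partition of $\mathbb N$. By Kingman's representation theorem (Kingman, 1978), it is the EPPF of a mass partition if and only if this random partition has almost surely no singleton block.

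With $(x)_n=x(x+1)\cdots(x+n-1)$ and $n=n_1+\dots+n_k$, the EPPF of $\mathrm{PD}(\sigma,\theta)$ is

$$p_{\sigma,\theta}(n_1,\dots,n_k)=\frac{\prod_{j=1}^{k-1}(\theta+j\sigma)}{(\theta+1)_{n-1}}\prod_{i=1}^k(1-\sigma)_{n_i-1}.\tag{5}$$

A size-biased pick from these weights has the $\mathrm{beta}(1-\sigma,\theta+\sigma)$ law.

### 2.2. Fragmentation

Let $\omega'$ and $\nu$ be mass partitions with EPPFs $p'$ and $q$. Let $\nu^{(1)},\nu^{(2)},\dots$ be i.i.d. copies of $\nu$, independent of $\omega'$. The *fragmentation of $\omega'$ by $\nu$* is the ranked rearrangement of $(\omega'_i\nu^{(i)}_j)_{i,j\ge1}$. Its EPPF is

$$(p'\otimes q)(\xi)=\sum_{\zeta\ge\xi}p'(\zeta)\prod_{B\in\zeta}q(\xi|_B),\tag{6}$$

where $\zeta\ge\xi$ means that $\xi$ refines $\zeta$. We use (6) as a definition for arbitrary real symmetric functions $p'$ and $q$.

Theorem 12 and Corollary 13 of Pitman (1999) give the following. If $0\le\sigma'<\sigma<1$ and $\theta>-\sigma'$, then

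$$p_{\sigma,\theta}=p_{\sigma',\theta}\otimes p_{\sigma,-\sigma'}.\tag{7}$$

### 2.3. Means

For a real symmetric function $p$ and indeterminates $m=(m_1,m_2,\dots)$, set

$$T^p_n(m)=\sum_{\xi\in\mathcal P_n}p(\xi)\prod_{B\in\xi}m_{|B|},\qquad T^p=(T^p_1,T^p_2,\dots).$$

These polynomials determine $p$, and (6) is equivalent to $T^{p'\otimes q}=T^{p'}\circ T^q$. If $p$ is the EPPF of $\omega$ and $m$ is the moment sequence of a bounded real variable $Z_1$, then $T^p(m)$ is the moment sequence of $\sum_i\omega_iZ_i$. The polynomial $T_n^p(m)-p(n)m_n$ involves only $m_1,\dots,m_{n-1}$. Hence $T^p$ is injective when $p(n)>0$ for all $n$, as is the case in (5).

Define

$$\phi_{\sigma,\theta}(t)=\sum_{k\ge1}\frac{t^k}{k!}\prod_{j=1}^{k-1}(\theta+j\sigma)=\frac{(1-\sigma t)^{-\theta/\sigma}-1}{\theta},$$

where the last expression is understood as a limit if $\sigma\theta=0$. This series has positive coefficients and radius of convergence $1/\sigma$. By (5) and Faà di Bruno's formula,

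$$\sum_{n\ge1}\frac{(\theta+1)_{n-1}}{n!}\,T_n^{p_{\sigma,\theta}}(m)\,x^n=\phi_{\sigma,\theta}\Big(\sum_{n\ge1}\frac{(1-\sigma)_{n-1}}{n!}\,m_nx^n\Big).\tag{8}$$

This is the formal version of the identities of Cifarelli and Regazzini (1990) and Tsilevich (1999).

## 3. Changing the parameters while fixing the distribution of the mean

Fix $(\sigma,\theta)$ and $(\sigma',\theta')$, and write $p=p_{\sigma,\theta}$ and $p'=p_{\sigma',\theta'}$. For $\xi\in\mathcal P_n$, the right side of (6) is $p'(n)q(\xi)$ plus terms in which $q$ is evaluated at partitions with fewer blocks. Hence the equation

$$p=p'\otimes q\tag{9}$$

has exactly one real symmetric solution $q$, and from now on $q$ denotes this solution.

To compute it, put $a_n=(1-\sigma)_{n-1}m_n/n!$. Let $\mathscr R$ be the ring of real formal power series in $a_1,a_2,\dots$, and write $F\succeq0$ if all coefficients of $F\in\mathscr R$ are nonnegative. Define

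$$A=\sum_{n\ge1}\frac{(\theta'+1)_{n-1}}{(\theta+1)_{n-1}}\,[x^n]\,\phi_{\sigma,\theta}\Big(\sum_{j\ge1}a_jx^j\Big),\qquad W=\sum_{n\ge1}\frac{(1-\sigma')_{n-1}}{n!}\,T^q_n(m).\tag{10}$$

Both belong to $\mathscr R$, since their $n$th summands are homogeneous of weight $n$ when $a_j$ is given weight $j$. Apply (8) to both parameter pairs and use $T^p=T^{p'}\circ T^q$. This gives

$$A=\phi_{\sigma',\theta'}(W).\tag{11}$$

Moreover, $q\ge0$ if and only if $W\succeq0$.

The inverse series of $\phi_{\sigma',\theta'}$ has $l$th derivative $(-1)^{l-1}\prod_{j=1}^{l-1}(\sigma'+j\theta')$ at zero. Inverting (11) therefore gives, for $\xi\in\mathcal P_n$,

$$q(\xi)=\frac1{(1-\sigma')_{n-1}}\sum_{\zeta\ge\xi}(-1)^{|\zeta|-1}\prod_{j=1}^{|\zeta|-1}(\sigma'+j\theta')\prod_{B\in\zeta}(\theta'+1)_{|B|-1}\,p(\xi|_B).\tag{12}$$

**Proposition 3.1.** *The following are equivalent.*

*(a) $(\sigma,\theta)\rightsquigarrow(\sigma',\theta')$.*

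*(b) The function $q$ in (12) is nonnegative.*

*(c) $\mathrm{PD}(\sigma,\theta)$ is the fragmentation of $\mathrm{PD}(\sigma',\theta')$ by some mass partition $\nu$.*

*In this case $\nu$ has EPPF $q$. Furthermore, let $P_0$ be compactly supported on $\mathbb R^d$. Then the unique compactly supported base measure that gives $\tilde P_{\sigma',\theta'}$ the same mean distribution as $\tilde P_{\sigma,\theta}$ is*

$$P_0'=\text{law of }\sum_{j\ge1}\nu_jZ_j,\qquad Z_j\text{ i.i.d. from }P_0\text{ and independent of }\nu.\tag{13}$$

*Proof.* (c) ⇒ (a). This is the composition rule for means in Pitman (2018, Section 4.6). With $Z_{ij}$ i.i.d. from $P_0$,

$$M(\tilde P_{\sigma,\theta})\overset d=\sum_{i}\omega_i'\Big(\sum_j\nu^{(i)}_jZ_{ij}\Big),$$

and the inner sums are i.i.d. with law (13). Uniqueness of $P_0'$ follows from the injectivity of $T^{p'}$, applied to the moments of one-dimensional projections. The EPPF of $\nu$ solves (9), so it equals $q$.

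(a) ⇒ (b). Let $P_0$ be uniform on the standard basis of $\mathbb R^d$. Let $P_0'$ be the base measure provided by (a), and let $Z'\sim P_0'$. The largest weight of $\mathrm{PD}(\sigma',\theta')$ is arbitrarily close to one with positive probability. Hence the compact support of $P_0'$ is contained in the support of the mean, and the coordinates of $Z'$ are nonnegative.

For $t\in\mathbb R^d$, injectivity of $T^{p'}$ gives $\mathbb E\langle t,Z'\rangle^n=T^q_n(m)$ with $m_j=d^{-1}\sum_it_i^j$. Let $\xi\in\mathcal P_n$ have block sizes $n_1,\dots,n_k$, with $k\le d$. Comparing coefficients in $t$,

$$0\le\mathbb E\prod_{i=1}^k(Z_i')^{n_i}=\sum_{\zeta\le\xi}q(\zeta)\,d^{-|\zeta|}=d^{-k}\{q(\xi)+O(1/d)\}.$$

Letting $d\to\infty$ gives $q(\xi)\ge0$.

(b) ⇒ (c). We first check the addition rule for $q$. Let $\partial$ be the derivation with $\partial m_n=nm_{n-1}$, where $m_0=1$. A symmetric function satisfies the addition rule if and only if its polynomials satisfy $\partial T_n=nT_{n-1}$ for all $n\geq 1$, where $T_0=1$.

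Put $m'=T^q(m)$ and $m_0'=1$. Apply $\partial$ to $T^p_n(m)=T^{p'}_n(m')$ and use the addition rules for $p$ and $p'$. The result is

$$\sum_{j=1}^n\frac{\partial T^{p'}_n}{\partial m_j}(m')\,\big(\partial m_j'-jm'_{j-1}\big)=0.$$

The factor for $j=n$ is $p'(n)>0$. By induction, $\partial m_n'=nm'_{n-1}$ for all $n$.

Thus $q$ defines an exchangeable partition of $\mathbb N$. All blocks of a partition with EPPF $p'$ are infinite, and we split them by independent copies of the $q$-partition. By (9), the result has EPPF $p$, so it has almost surely no singleton. The $q$-partition therefore has no singleton either, and Kingman's theorem provides $\nu$. □

We can now state the main results. Recall $\kappa$ and $\kappa'$ from (4).

**Theorem 3.2.** *If $0<\theta'<\theta$, $\kappa'\ge\kappa$ and $\kappa+\theta'\le1$, then $(\sigma,\theta)\rightsquigarrow(\sigma',\theta')$. Equivalently, (12) is the EPPF of a mass partition that fragments $\mathrm{PD}(\sigma',\theta')$ into $\mathrm{PD}(\sigma,\theta)$.*

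**Theorem 3.3.** *Suppose that $(\sigma,\theta)\rightsquigarrow(\sigma',\theta')$. Then either $\theta'=\theta$ and $\sigma'\le\sigma$, or*

$$0<\theta'<\theta,\qquad\kappa'\ge\kappa,\qquad\kappa+\theta'\le2.$$

*In the second case, $\kappa'=\kappa$ is possible only if $\kappa+\theta'\le1$.*

**Corollary 3.4.** *(a) If $\theta\le\sigma$ or $\theta'\le\sigma'$, then $(\sigma,\theta)\rightsquigarrow(\sigma',\theta')$ if and only if*

$$\big(\theta'=\theta\ \text{ and }\ \sigma'\le\sigma\big)\qquad\text{or}\qquad\big(0<\theta'<\theta\ \text{ and }\ \kappa'\ge\kappa\big).$$

*(b) If $\theta\le0$ or $\theta\ge2\sigma/(1-\sigma)$, then $(\sigma,\theta)\rightsquigarrow(\sigma',\theta')$ if and only if $\theta'=\theta$ and $\sigma'\le\sigma$.*

*Proof.* Necessity follows from Theorem 3.3, noting for (b) that $\theta\ge2\sigma/(1-\sigma)$ means $\kappa\ge2$. Sufficiency for $\theta'=\theta$ follows from (7). If $0<\theta'<\theta$ and $\kappa'\ge\kappa$, then

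$$\kappa+\theta'\le\min\{\kappa+\theta,\ \kappa'+\theta'\}=\min\{\theta/\sigma,\ \theta'/\sigma'\}.$$

Under the assumption of (a) this is at most one, so Theorem 3.2 applies. □

**Remark 3.5.** Theorem 3.2 applies in particular to real-valued means. Theorem 3.3 only says that, when its conditions fail, the inclusion in (3) fails in some dimension. It makes no claim about $d=1$.

### 3.1. Lowering the concentration parameter

For $F\in\mathscr R$, let $F_{\mathbf k}$ be the coefficient of the monomial with multi-index $\mathbf k$. Its degree is $|\mathbf k|$, and $F_{\mathbf 0}$ is the constant term. Set

$$\mathscr B=\{F\in\mathscr R:\ F_{\mathbf 0}>0\ \text{ and }\ F_{\mathbf k}\le0\text{ for }\mathbf k\ne\mathbf 0\}.$$

If $F\in\mathscr B$, then $F^{-s}\succeq0$ for every $s>0$.

For a function $H$ that is smooth near $F_{\mathbf 0}$, we put $H(F)=\sum_{j\ge0}H^{(j)}(F_{\mathbf 0})(F-F_{\mathbf 0})^j/j!$. Each coefficient of $H(F)$ involves finitely many coefficients of $F$ and finitely many derivatives of $H$. Limits, derivatives and integrals of $\mathscr R$-valued functions are taken coefficient by coefficient, and the usual product and chain rules hold.

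The following statement is the core of the paper.

**Theorem 3.6.** *Let $0<\rho\le1$, $\varepsilon>0$ and $r=\rho+\varepsilon$. Let $f:[0,\infty)\to\mathscr B$ be twice continuously differentiable, with $f'\succeq0$ and $-f''\succeq0$. Assume that $f(y)/y$ tends to a real constant $\eta>0$ as $y\to\infty$. Then*

$$\Big(\int_0^\infty t^{\varepsilon-1}f(t)^{-r}\,\mathrm dt\Big)^{-1/\rho}\in\mathscr B.$$

The conclusion is of the same kind as the sign rule of Kaluza (1928) for reciprocals of power series. The proof uses the function

$$L(v)=\int_0^1s^{\varepsilon-1}\ell^{-r}\,\mathrm ds,\qquad\ell=s+(1-s)v,\quad v>0.$$

It is analytic with $L'<0$, and $L(1)=1/\varepsilon$. Since $r>\varepsilon$, it maps $(0,\infty)$ onto $(0,\infty)$. Put

$$\chi(v)=-\frac{rL(v)}{L'(v)}-v=\frac{\int_0^1s^{\varepsilon}\,\ell^{-r-1}\,\mathrm ds}{\int_0^1s^{\varepsilon-1}(1-s)\,\ell^{-r-1}\,\mathrm ds},$$

so that $\chi(1)=\varepsilon$. This is a ratio of contiguous Gauss hypergeometric functions. Sign properties of such ratios are known from Gauss's continued fraction (see Küstner, 2002). We prove the one we need directly.

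**Lemma 3.7.** *For $v>0$,*

$$-v(1-v)L'(v)=1+(\rho-rv)L(v).\tag{14}$$

*Moreover, the function $c(u)=\varepsilon-\chi(1-u)$ and all its derivatives are nonnegative on $[0,1)$.*

*Proof.* Integrating the derivative of $s\mapsto s^\varepsilon\ell^{-r}$ over $[0,1]$ gives

$$1=\varepsilon L-r(1-v)\int_0^1s^\varepsilon\ell^{-r-1}\,\mathrm ds.$$

The last integral equals $L+vL'/r$, and (14) follows.

Differentiate (14) and divide by $L'$ to obtain

$$-v(1-v)L''/L'=\chi+\rho+1-(r+1)v.$$

The definition of $\chi$ gives $\chi'+1+r=-(\chi+v)L''/L'$. Eliminating $L''/L'$ leads to

$$v(1-v)\chi'=\chi^2+(\rho+1-rv)\chi-\varepsilon v.$$

In terms of $c$, this reads

$$u(1-u)c'=c^2-(1+\varepsilon)c-ruc+\varepsilon(r+1)u.$$

Write $c(u)=\sum_{n\ge1}c_nu^n$ near zero. Then $c_1=\varepsilon(r+1)/(\varepsilon+2)$ and, for $n\ge2$,

$$(n+1+\varepsilon)c_n=(n-1-r)c_{n-1}+\sum_{j=1}^{n-1}c_jc_{n-j}.$$

If $c_1,\dots,c_{n-1}\ge0$, the right side is at least $(1-r+c_1)c_{n-1}$. Since

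$$1-r+c_1=\frac{2(1-\rho)}{\varepsilon+2}\ge0,$$

all $c_n$ are nonnegative. The function $c$ is analytic at every point of $[0,1)$. By Pringsheim's theorem, its Taylor series converges to it on this interval, and the claim follows. □

*Proof of Theorem 3.6.* Let $I(y)=\int_0^yt^{\varepsilon-1}f(t)^{-r}\,\mathrm dt$. Each coefficient of $f(t)^{-r}$ is $O(t^{-r})$ at infinity, so $I(\infty)$ exists. For $y>0$, define $v(y),g(y)\in\mathscr R$ by

$$L(v(y))=y^{-\varepsilon}f(y)^rI(y),\qquad g(y)=v(y)f(y).\tag{15}$$

This is legitimate because the right side of the first equation has a positive constant term. The meaning of (15) is that the affine function with values $g(y)$ at $0$ and $f(y)$ at $y$ produces the same integral $I(y)$ as $f$ does. We show that $g(y)\in\mathscr B$ and then let $y\to\infty$.

*Step 1: a differential equation.* Put $\beta=yf'/f$. Differentiating (15) gives

$$yL'(v)v'=1+(r\beta-\varepsilon)L(v).$$

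By (14), the right side equals $-v(1-v)L'(v)-r(1-v-\beta)L(v)$. Hence

$$yv'=\chi(v)(1-v-\beta)-v\beta.$$

Define

$$D=f-yf'-g=f\,(1-v-\beta),\qquad u=1-v.$$

Then $yg'=f\,(yv'+v\beta)=\chi(v)D$, and therefore

$$yD'=-y^2f''-\{\varepsilon-c(u)\}D,\qquad u=\frac{D+yf'}{f}.\tag{16}$$

As $y\downarrow0$, we have $L(v(y))=f(y)^r\int_0^1s^{\varepsilon-1}f(sy)^{-r}\,\mathrm ds\to1/\varepsilon$. Thus $u\to0$ and $D\to0$.

*Step 2: $D\succeq0$.* We use an elementary fact. Suppose that a real function $h$ on $(0,\infty)$ satisfies $yh'\ge-b(y)h$ and $h(0+)=0$, where $b$ is continuous and $b(0+)=\varepsilon$. Then $h\ge0$, because $h(y)\exp\{\int_1^yb(t)\,\mathrm dt/t\}$ is nondecreasing and tends to zero at the origin.

The constant term of (16) gives $yD_{\mathbf 0}'\ge-\chi(v_{\mathbf 0})D_{\mathbf 0}$. Hence $D_{\mathbf 0}\ge0$. The second equation in (16), together with $v_{\mathbf 0}>0$, then shows that $u_{\mathbf 0}\in[0,1)$.

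Now let $\mathbf k\ne\mathbf 0$, and assume that $D_{\mathbf j}\ge0$ on $(0,\infty)$ whenever $|\mathbf j|<|\mathbf k|$. Since $1/f\succeq0$ and $f'\succeq0$, we have $u_{\mathbf j}\ge0$ for these $\mathbf j$, and also $u_{\mathbf k}\ge D_{\mathbf k}/f_{\mathbf 0}$. Expand $c$ around $u_{\mathbf 0}$ and apply Lemma 3.7. This gives $c(u)_{\mathbf j}\ge0$ for $|\mathbf j|<|\mathbf k|$, and

$$c(u)_{\mathbf k}\ge c'(u_{\mathbf 0})\,u_{\mathbf k}\ge c'(u_{\mathbf 0})\,D_{\mathbf k}/f_{\mathbf 0}.$$

Taking the coefficient of index $\mathbf k$ in (16), we obtain

$$yD_{\mathbf k}'=-y^2f''_{\mathbf k}-\chi(v_{\mathbf 0})D_{\mathbf k}+\sum_{\mathbf 0\ne\mathbf j\le\mathbf k}c(u)_{\mathbf j}D_{\mathbf k-\mathbf j}\ \ge\ -\Big\{\chi(v_{\mathbf 0})-\frac{c'(u_{\mathbf 0})D_{\mathbf 0}}{f_{\mathbf 0}}\Big\}D_{\mathbf k}.$$

The expression in braces is continuous and tends to $\varepsilon$ as $y\downarrow0$. So $D_{\mathbf k}\ge0$, which completes the induction.

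It follows that every nonconstant coefficient of $g=f-yf'-D$ is nonpositive. Since $g_{\mathbf 0}=v_{\mathbf 0}f_{\mathbf 0}>0$, we have $g(y)\in\mathscr B$.

*Step 3: the limit $y\to\infty$.* For real $x>0$, let

$$L_y(x)=y^{-\rho}L(x/y)=\int_0^yt^{\varepsilon-1}\{t+(1-t/y)x\}^{-r}\,\mathrm dt.$$

If $y\ge2x$, the expression in braces is at least $x+t/2$. By dominated convergence, $L_y(x)\to\mathrm B(\varepsilon,\rho)x^{-\rho}$ locally uniformly on $(0,\infty)$, together with all derivatives. Here $\mathrm B$ is the beta function. The limit is a diffeomorphism of $(0,\infty)$, so the inverse functions converge in the same sense.

By (15),

$$L_y(yv(y))=\{f(y)/y\}^rI(y)\longrightarrow\eta^rI(\infty).$$

Therefore

$$g(y)=\frac{f(y)}y\;yv(y)\longrightarrow\eta\,\Big\{\frac{\mathrm B(\varepsilon,\rho)}{\eta^r}\Big\}^{1/\rho}I(\infty)^{-1/\rho}.$$

The limit has a positive constant term, and its other coefficients are nonpositive by Step 2. □

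*Proof of Theorem 3.2.* Since $\kappa<\infty$, we have $\sigma>0$. Take

$$\varepsilon=\theta-\theta',\qquad\rho=\kappa+\theta'\in(0,1],\qquad r=\rho+\varepsilon=\theta/\sigma.$$

For $\eta\ge0$, let

$$f_\eta(y)=\eta y+(1+y)^\sigma-\sigma\sum_{n\ge1}a_n(1+y)^{\sigma-n}.$$

The constant term is positive, increasing and concave. Each function $(1+y)^{\sigma-n}$ is positive, decreasing and convex. Hence $f_\eta$ satisfies the hypotheses of Theorem 3.6 when $\eta>0$.

Write $(1-\sigma\sum_ja_jx^j)^{-r}=\sum_{n\ge0}U_nx^n$, and put $S=1+\theta'A$. By (10),

$$S=\sum_{n\ge0}\frac{(\theta')_n}{(\theta)_n}\,U_n.\tag{17}$$

For $\eta=0$, we have $f_\eta(t)^{-r}=\sum_{n\ge0}U_n(1+t)^{-\theta-n}$. Also,

$$\int_0^\infty t^{\varepsilon-1}(1+t)^{-\theta-n}\,\mathrm dt=\mathrm B(\varepsilon,\theta'+n)=\mathrm B(\varepsilon,\theta')\frac{(\theta')_n}{(\theta)_n}.$$

The coefficients of $f_\eta(t)^{-r}$ are nonnegative and increase as $\eta\downarrow0$. By monotone convergence,

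$$\int_0^\infty t^{\varepsilon-1}f_\eta(t)^{-r}\,\mathrm dt\longrightarrow\mathrm B(\varepsilon,\theta')\,S.$$

Theorem 3.6 now gives $S^{-1/\rho}=1-V$, with $V\succeq0$ and $V_{\mathbf 0}=0$.

Solving (11) for $W$ yields

$$W=\frac{1-(1-V)^{\rho\sigma'/\theta'}}{\sigma'}\quad\text{if }\sigma'>0,\qquad W=-\frac\rho{\theta'}\log(1-V)\quad\text{if }\sigma'=0.$$

In the first case the exponent is $(\kappa+\theta')/(\kappa'+\theta')\in(0,1]$. So $W\succeq0$ in both cases, and Proposition 3.1 applies. □

**Remark 3.8.** From (9) we have $q(n)=p(n)/p'(n)$, and hence

$$\frac{q(n+1)}{q(n)}=\frac{(n-\sigma)(n+\theta')}{(n-\sigma')(n+\theta)}.$$

Under the hypotheses of Theorem 3.2, $0\le\sigma'<\sigma$ and $0<\theta'<\theta$, so no factor cancels. For a Poisson–Dirichlet law this ratio is a quotient of two linear functions of $n$. The splitting laws of Theorem 3.2 therefore lie outside the two-parameter family.

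The splitting laws along one curve fit together into a process.

**Corollary 3.9.** *For every $\kappa\in(0,1)$ there is a Markov process $(\omega(t))_{0<t\le1-\kappa}$ with*

$$\omega(t)\sim\mathrm{PD}\Big(\frac t{t+\kappa},\,t\Big),$$

*whose transition from time $s$ to time $t>s$ is the fragmentation by a mass partition with EPPF (12).*

*Proof.* Let $p_t$ be the EPPF at time $t$. Theorem 3.2 provides EPPFs $q_{s,t}$ with $p_t=p_s\otimes q_{s,t}$. The operation $\otimes$ is associative, since it corresponds to composition of the maps $T$. Uniqueness in (9) then gives $q_{s,t}\otimes q_{t,u}=q_{s,u}$ for $s<t<u$. These are the Chapman–Kolmogorov equations, and Kolmogorov's extension theorem applies. □

**Example (Brownian bridge).** The ranked excursion lengths of a Brownian bridge have law $\mathrm{PD}(1/2,1/2)$, for which $\kappa=1/2$. By Corollary 3.4,

$$(\tfrac12,\tfrac12)\rightsquigarrow(\sigma',\theta')\qquad\text{if and only if}\qquad0<\theta'\le\tfrac12\ \text{ and }\ \sigma'\le\frac{2\theta'}{2\theta'+1}.$$

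At the boundary point $(\sigma',\theta')=(1/3,1/4)$, formula (12) gives

$$q(2)=\tfrac58,\qquad q(1,1)=\tfrac38,\qquad q(3)=\tfrac{81}{160},\qquad q(2,1)=\tfrac{19}{160},\qquad q(1,1,1)=\tfrac{11}{80}.$$

### 3.2. Obstructions to a change of parameters

The necessary conditions come from partitions whose blocks all have the same size.

*Proof of Theorem 3.3.* By Proposition 3.1, $q\ge0$ and $W\succeq0$.

*Step 1: $\theta'\le\theta$.* From (9), $p(n,n)\ge p'(n,n)q(n)^2$ and $q(n)=p(n)/p'(n)$. Thus the quantity

$$\frac{p(n,n)}{p(n)^2}=\frac{(\theta+\sigma)\,\Gamma(\theta+n)^2}{\Gamma(\theta+1)\,\Gamma(\theta+2n)}$$

is at least the corresponding quantity for $p'$. The ratio of the two is asymptotic to a positive multiple of $n^{\theta-\theta'}$, so $\theta'\le\theta$. If $\theta'=\theta$, the ratio equals $(\theta+\sigma)/(\theta+\sigma')$, so $\sigma'\le\sigma$.

From now on let $\theta'<\theta$. Let $A_N(t)$ and $W_N(t)$ be the series obtained from $A$ and $W$ by setting $a_N=t$ and all other $a_j$ equal to zero. By (10) and (11),

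$$A_N(t)=\sum_{k\ge1}\frac{(\theta'+1)_{kN-1}}{(\theta+1)_{kN-1}}\,\frac{t^k}{k!}\prod_{j=1}^{k-1}(\theta+j\sigma)=\phi_{\sigma',\theta'}(W_N(t)).\tag{18}$$

Coefficient by coefficient, $0\le W_N\le A_N\le\phi_{\sigma,\theta}$. Hence (18) holds with absolute convergence for $|t|<1/\sigma$. Since $\phi_{\sigma',\theta'}$ has radius of convergence $1/\sigma'$,

$$\sigma'W_N(t)\le1\qquad\text{for }0\le t<1/\sigma.\tag{19}$$

*Step 2: $\sigma>0$.* Suppose that $\sigma=0$. As $W_1(t)\ge t$ for all $t\geq 0$, (19) forces $\sigma'=0$. Then

$$e^{\theta'W_1(t)}=1+\theta'A_1(t)\le1+e^{\theta t}\qquad(t\ge0).$$

So $W_1$, which has nonnegative coefficients, is linear. This means $q(1,1)=0$. But $q(1,1)=1-q(2)=1-(\theta'+1)/(\theta+1)>0$, a contradiction.

Put $r=\theta/\sigma$. By (19) and convexity,

$$\sigma'W_N(y/\sigma)\le y\qquad\text{for }0\le y<1.\tag{20}$$

*Step 3: $\theta'>0$.* Suppose that $\theta'\le0$, so that $\sigma'>0$. By (18) and (20), for $0\le y<1$,

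$$A_1(y/\sigma)=\frac1\sigma\sum_{k\ge1}\frac{(\theta'+1)_{k-1}(r+1)_{k-1}}{(\theta+1)_{k-1}\,k!}\,y^k\le\phi_{\sigma',\theta'}(y/\sigma').\tag{21}$$

The right side equals $-\log(1-y)/\sigma'$ if $\theta'=0$, and it is at most $1/|\theta'|$ if $\theta'<0$. Letting $y\uparrow1$ gives a contradiction in each of three cases.

- If $\theta'=0$, then $r>\theta>0$ and the coefficients in (21) are of order $k^{r-\theta-1}$. The left side grows like a negative power of $1-y$.
- If $\theta'<0\le\theta$, then $r\ge\theta$. The limit of the left side is at least $\sigma^{-1}\sum_{k\ge1}(\theta'+1)_{k-1}/k!=1/(\sigma|\theta'|)$.
- If $\theta'<\theta<0$, then $r<\theta$, and Gauss's summation formula gives

$$1+\theta'A_1(y/\sigma)={}_2F_1(\theta',r;\theta;y)\longrightarrow\frac{\Gamma(\theta)\,\Gamma(\theta-\theta'-r)}{\Gamma(\theta-\theta')\,\Gamma(\theta-r)}<0.$$

In the last case, too, the limit of $A_1(y/\sigma)$ exceeds $1/|\theta'|$.

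*Step 4: a scaling limit.* We now have $0<\theta'<\theta$ and $\sigma>0$. Let $\varepsilon=\theta-\theta'$ and $\rho=r-\varepsilon=\kappa+\theta'$. As in (17),

$$S_N(y):=1+\theta'A_N(y/\sigma)=1+\sum_{k\ge1}\frac{(r)_k}{k!}\,\frac{(\theta')_{kN}}{(\theta)_{kN}}\,y^k.$$

By Stirling's formula, the $k$th coefficient is $CN^{-\varepsilon}k^{\rho-1}\{1+O(1/k)\}$, uniformly in $N$, where $C=\Gamma(\theta)/\{\Gamma(\theta')\Gamma(r)\}$. Define $h_N>0$ by $h_N^\rho=C\,\Gamma(\rho)N^{-\varepsilon}$, so that $h_N\to0$. Approximating the gamma integral by Riemann sums gives

$$S_N(e^{-h_N\lambda})\longrightarrow1+\lambda^{-\rho},\tag{22}$$

locally uniformly in the half-plane $\operatorname{Re}\lambda>0$.

By (18), $S_N(y)$ equals $\{1-\sigma'W_N(y/\sigma)\}^{-\theta'/\sigma'}$ if $\sigma'>0$, and $\exp\{\theta'W_N(y/\sigma)\}$ if $\sigma'=0$. In view of (20), it has no zero in the unit disc. By Hurwitz's theorem, $1+\lambda^{-\rho}$ has no zero in the half-plane. If $\rho>2$, then $e^{\mathrm i\pi/\rho}$ would be such a zero. Hence $\rho\le2$.

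If $\sigma'=0$, then $\kappa'=\infty>\kappa$ and the proof is complete. Otherwise put $\gamma=\sigma'/\theta'$. The functions

$$\lambda\mapsto S_N(e^{-h_N\lambda})^{-\gamma}=1-\sigma'W_N(e^{-h_N\lambda}/\sigma)$$

have nonpositive second derivative and nonnegative third derivative on $(0,\infty)$. Derivatives converge in (22), so the same is true of

$$G(\lambda)=\lambda^{\rho\gamma}(1+\lambda^\rho)^{-\gamma}.\tag{23}$$

Since $G$ is positive and concave with $G(0+)=0$, the ratio $G(\lambda)/\lambda$ cannot tend to zero at the origin. Hence $\rho\gamma\le1$, which is the inequality $\kappa\le\kappa'$.

If $\kappa=\kappa'$, then $\rho\gamma=1$ and

$$-G''(\lambda)=(\rho+1)\lambda^{\rho-1}(1+\lambda^\rho)^{-2-1/\rho}.$$

This function is nonincreasing only if $\rho\le1$. □

**Example (Dirichlet means).** Take $(\sigma,\theta)=(9/10,9/2)$, so that $\kappa=1/2$. Then $(\sigma,\theta)\rightsquigarrow(0,\theta')$ holds for every $\theta'\in(0,1/2]$ and for $\theta'=9/2$. It fails for every other $\theta'>3/2$. The set of Dirichlet concentrations that reproduce all means of a given Pitman–Yor process can therefore contain both an interval and an isolated point.

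**Remark 3.10.** Theorems 3.2 and 3.3, together with (7), leave undecided only the case

$$0<\theta'<\theta,\qquad\kappa'>\kappa,\qquad1<\kappa+\theta'\le2.$$

Lemma 3.7 fails there, because $c_2<0$. For $\sigma'>0$, Step 4 gives the further necessary condition that the function (23) have a completely monotone derivative. Berg, Mateu and Porcu (2008) studied this property in another context. The zero that produces the bound $2$ is also the familiar obstruction to infinite divisibility of scale mixtures of gamma laws with shape larger than two; see Kristiansen (1994) for shape two. We do not know whether these necessary conditions are sufficient.

## 4. Application to mixture models

Let $\mathbb X$ be a Polish space, and let $K(\,\cdot\,;x)$, $x\in\mathbb X$, be a measurable family of probability densities. The associated Pitman–Yor mixture is

$$\tilde f(y)=\int_{\mathbb X}K(y;x)\,\tilde P_{\sigma,\theta}(\mathrm dx).$$

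When a single kernel is too rigid to describe a cluster, it is natural to group kernels and to regard $\tilde f$ as a mixture of mixtures. The results of Section 3 say which Poisson–Dirichlet laws can govern the groups while the prior on the mixing measure stays the same.

**Theorem 4.1.** *Let $P_0$ be a probability measure on $\mathbb X$, and let $\omega'\sim\mathrm{PD}(\sigma',\theta')$.*

*(a) Suppose that $(\sigma,\theta)\rightsquigarrow(\sigma',\theta')$, for instance under the hypotheses of Theorem 3.2. Then there are i.i.d. random probability measures $\tilde P_1,\tilde P_2,\dots$, independent of $\omega'$, such that*

$$\tilde P_{\sigma,\theta}\overset d=\sum_{i\ge1}\omega_i'\,\tilde P_i.\tag{24}$$

*In particular, $\tilde f\overset d=\sum_i\omega_i'\tilde f_i$, where $\tilde f_i=\int K(\,\cdot\,;x)\,\tilde P_i(\mathrm dx)$. Moreover, let $h:\mathbb X\to\mathbb R^d$ be measurable, possibly unbounded, with $\int\|h\|\,\mathrm d\tilde P_{\sigma,\theta}<\infty$ almost surely. Then $\int h\,\mathrm d\tilde P_{\sigma,\theta}$ has the law of $M(\tilde P_{\sigma',\theta'})$ with base measure equal to the law of $\int h\,\mathrm d\tilde P_1$.*

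*(b) Conversely, suppose that $P_0$ is nonatomic and that (24) holds for some i.i.d. random probability measures independent of $\omega'$. Then $(\sigma,\theta)\rightsquigarrow(\sigma',\theta')$, and so the conclusions of Theorem 3.3 hold.*

*Proof.* (a) Take $\tilde P_i=\sum_j\nu^{(i)}_j\delta_{Z_{ij}}$, with $\nu$ as in Proposition 3.1 and $Z_{ij}$ i.i.d. from $P_0$. The right side of (24) then has ranked weights with law $\mathrm{PD}(\sigma,\theta)$, and its atoms are i.i.d. from $P_0$ and independent of the weights. This proves (24). The remaining claims follow by integration. Note that $\int\|h\|\,\mathrm d\tilde P_1<\infty$ almost surely, because $\omega_1'>0$.

(b) For each $d$, divide $\mathbb X$ into sets $E_1,\dots,E_d$ of equal $P_0$-measure. The vector $(\tilde P_{\sigma,\theta}(E_l))_{l\le d}$ is a mean with parameters $(\sigma,\theta)$ whose base measure is uniform on the standard basis of $\mathbb R^d$. By (24), it is also a mean with parameters $(\sigma',\theta')$, whose base measure is the law of $(\tilde P_1(E_l))_{l\le d}$. These are the only instances of (3) used to prove (a) ⇒ (b) in Proposition 3.1. Hence $q\ge0$, and the claim follows from that proposition. □

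**Example.** Let $P_0$ be nonatomic. The mixing measure $\tilde P_{1/2,1/2}$ admits the representation (24) with Dirichlet weights $\mathrm{PD}(0,\theta')$ exactly when $0<\theta'\le1/2$. All these two-level models induce the same law for the observations, so no amount of data can distinguish between the values of $\theta'$. For $\tilde P_{1/2,\theta}$ with $\theta\ge2$, the only possible value is $\theta'=\theta$.
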